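# Adapt and Stabilize at What Price? The Optimal Transient for Single-Input Plants with Matched Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the transient that an adaptive controller must accept when it starts without a stabilizing gain. We use the matched-uncertainty model of Fisher and Annaswamy (2025), restricted to one input, with fixed bounds on the input gain and on the decay of the reference model. For order $n$ and uncertainty radius $a$, let $N=\min\{n,\ln a\}$. We prove that the best achievable noise-to-state gain, in the worst case over this class, is
$$a^{(1+o(1))\ln N/\ln\ln N}\qquad\text{as }N\to\infty.$$
For $n\ge\ln a$ this is $a^{(1+o(1))\ln\ln a/\ln\ln\ln a}$, which is only barely superpolynomial. The lower bound holds for randomized controllers under Gaussian noise. The upper bound holds for arbitrary disturbances and is attained by constrained least squares without exploration. With a fixed reference model and polynomially bounded problem data, the inner loop of Fisher and Annaswamy's algorithm attains the same exponent with high probability. If its projection onto confidence sets is removed, the state of a second-order plant can reach $\exp(\Omega(a^2\ln a))$.

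## 1 Introduction

Most regret bounds for adaptive LQR assume that a stabilizing gain is known in advance. Fisher and Annaswamy (2025) remove this assumption for plants with matched uncertainties. Their algorithm, MRAC-LQR, comes with a uniform sub-Gaussian bound on the state and $\tilde O(\sqrt T)$ regret. The cost of starting without a stabilizing gain sits in the constants of these bounds, which are not quantified.

That cost can be large. For fully actuated plants it is exponential in the order (Chen and Hazan, 2021). For a first-order plant with pole in $[-a,a]$ and disturbances bounded by one, the optimal peak is exactly $1+a$ (Ho, 2026). This leaves three questions about single-input plants of order $n$:

(i) Does matching permit a transient that is polynomial in $a$ and $n$?

(ii) If not, does each unknown parameter cost another factor of $a$?

(iii) How close to optimal is the adaptive law of MRAC-LQR?

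We answer (i) and (ii) negatively and find the optimal exponent of $a$, including its leading constant. For (iii), we show that with a fixed reference model the law attains this exponent. The reason is its projection onto least-squares confidence sets, which was introduced to obtain parameter convergence. The gradient step alone, on which the original stability proof rests, can be exponentially worse.

### 1.1 Problem statement

We consider the plant
$$x_{t+1}=A_mx_t+B_m(b_*u_t-\theta_*x_t)+w_{t+1},\tag{1}$$
with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R$ and disturbance $w_t\in\mathbb R^n$. The row vector $\theta_*$ and the scalar $b_*$ are unknown. This is the single-input case of the matching condition $A_*=A_m-B_m\theta_*$, $B_*=B_mb_*$. Fix constants $\gamma,\kappa\ge1$ and $\rho\in(0,1)$.

**Assumption 1 (Reference Model).** The pair $(A_m,B_m)$ is known, $\|B_m\|=1$, and $\|A_m^k\|_{\rm op}\le\gamma\rho^k$ for all $k\ge0$.

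**Assumption 2 (Parameter Bounds).** For a known $a\ge e$, the parameter $\Theta_*=[\theta_*,b_*]$ lies in
$$S=\{[\theta,b]:\ \|\theta\|\le a,\ \kappa^{-1}\le|b|\le\kappa\}.$$

**Remark 1.** All $n$ modes of the plant may be unstable, and the sign of $b_*$ need not be known.

Both assumptions hold throughout. A *controller* chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and an independent random seed. Following Fisher and Annaswamy, we measure the state in the sub-Gaussian norm. With $x_0=0$, the optimal gain is
$$G_*(a,n)=\sup_{(A_m,B_m)}\ \inf_{\text{controllers}}\ \sup_{\Theta_*,\,w}\ \frac{\sup_t\big\|\|x_t\|\big\|_{\psi_2}}{\big\|\|w_1\|\big\|_{\psi_2}},$$
where $w$ ranges over nonzero, i.i.d., zero-mean sub-Gaussian noises. We also consider
$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\big(\|x_t\|^2+u_t^2-J_*\big),$$
where $J_*$ is the optimal average cost when $\Theta_*$ is known.

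### 1.2 Organization of the paper

Section 2 collects the known results that we use. Sections 3 and 4 give the lower and upper bounds, and Section 5 combines them. Section 6 gives the example for the gradient law. Sections 7–9 discuss related work and open questions, and conclude. All proofs are in the appendices.

### 1.3 Notation

We write
$$N=\min\{n,\ln a\},\qquad \Lambda(N)=\frac{\ln N}{\ln\ln N}\quad(N>e).$$
The letter $C$ denotes a positive constant that may change between occurrences. It depends only on $\gamma,\rho,\kappa$ and on the fixed numbers $\lambda,p$ introduced below. The symbol $o(1)$ refers to $N\to\infty$ with these numbers fixed, uniformly in everything else.

The sub-Gaussian norm is $\|X\|_{\psi_2}=\inf\{c>0:\mathbb E e^{X^2/c^2}\le2\}$. The $k$th coordinate of $x$ is $x^{(k)}$, the $k$th basis vector is $\mathbf e_k$, and $\ln^+=\max\{\ln,0\}$. Sequences vanish at negative indices, and $*$ denotes convolution.

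## 2 Preliminaries

### 2.1 The Mahler measure

For a polynomial $P$ and a radius $\alpha>0$, define
$$M_\alpha(P)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|P(\alpha e^{i\omega})|\,d\omega\Big),\qquad M_\alpha(0)=0.$$

**Proposition 1 (Jensen's formula; Mahler, 1960).** For polynomials $P(z)=\sum_{k<K}P_kz^k$ and $F$,

(i) $M_\alpha(PF)=M_\alpha(P)M_\alpha(F)$;

(ii) $|P(0)|\le M_\alpha(P)\le\max_{|z|=\alpha}|P(z)|$;

(iii) $\sum_k|P_k|\alpha^k\le2^{K-1}M_\alpha(P)$.

### 2.2 Least squares and confidence sets

The plant gives the regression
$$y_{t+1}:=B_m^\top(x_{t+1}-A_mx_t)=\Theta_*\phi_t+B_m^\top w_{t+1},\qquad \phi_t=[-x_t^\top,u_t]^\top.$$
Let $S_\Theta\subseteq S$ be a known compact convex set containing $\Theta_*$. Fix $\hat\Theta_0\in S_\Theta$, $\lambda_0>0$ and $\delta\in(0,1)$. Let $\Xi_t$ minimize $\lambda_0\|\Theta-\hat\Theta_0\|^2+\sum_{s<t}(y_{s+1}-\Theta\phi_s)^2$, and define
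$$V_t=\lambda_0I+\sum_{s<t}\phi_s\phi_s^\top,\qquad \mathcal C_t=\{\Theta:(\Theta-\Xi_t)V_t(\Theta-\Xi_t)^\top\le\beta_t\},$$
$$\sqrt{\beta_t}=\sigma_w\sqrt{\ln\det(V_t/\lambda_0)+2\ln(1/\delta)}+\sqrt{\lambda_0}\max_{\Theta\in S_\Theta}\|\Theta-\hat\Theta_0\|.$$

**Proposition 2 (Abbasi-Yadkori and Szepesvári, 2011).** Suppose that, given the past, $w_{t+1}$ is zero-mean and sub-Gaussian with variance proxy $\sigma_w^2$ in every direction. Then with probability at least $1-\delta$, $\Theta_*\in\mathcal C_t$ for all $t$.

## 3 A lower bound for every controller

The hard reference model is the *delay line*
$$B_m=\mathbf e_1,\qquad A_m\mathbf e_k=\rho\,\mathbf e_{k+1}\ \ (k<n),\qquad A_m\mathbf e_n=0.\tag{2}$$
It satisfies Assumption 1, and every plant matched to it is controllable. The following result is proven in Appendix A.

**Theorem 1.** Consider (1)–(2) with $x_0=0$ and known $b_*=1$. Let the noise be i.i.d. $\mathcal N(0,\Sigma_w)$, where $\Sigma_w$ is either $I_n$ or $\mathbf e_1\mathbf e_1^\top$. For every controller there is a $\theta_*$ with $\|\theta_*\|<a$ such that, with probability $1-o(1)$,
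$$\max_{t\le N/\ln N}\|x_t\|\ \ge\ a^{(1-o(1))\Lambda(N)}.$$

The intuition is as follows. Suppose the state reaches a level $Y$ by time $\tau$. That value then travels down the delay line and meets a new coefficient at every step. Over a period much longer than $\tau$, the data must therefore reveal about $\ln(aY)$ nats per step, unless the state has already grown further. Under a Gaussian prior, this much information can only arrive through prediction errors of size about $aY$, which no input can cancel. The peak thus gains almost a factor of $a$ each time the elapsed time is multiplied by $\ln N$.

## 4 Adaptive control with estimates that fit the past

Given estimates $\hat\Theta_t=[\hat\theta_t,\hat b_t]\in S$ and a reference input $r_t$, the model-reference control law is
$$u_t=\hat b_t^{-1}(\hat\theta_tx_t+r_t).\tag{3}$$
Fix $\lambda\in(\rho,1]$. We measure how well the current estimate fits the *past* data by
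$$\epsilon_t=\max_{0\le s<t}\lambda^{t-s}\big|(\hat\Theta_t-\Theta_*)\phi_s\big|,\qquad\epsilon_0=0.$$
We use the convention $w_0=x_0$. The results of this section are proven in Appendix B.

**Theorem 2.** There is a function $E$ on $[1,\infty)$, depending only on $\gamma,\rho,\kappa,\lambda$, that is bounded on bounded sets, satisfies $E(N)=(1+o(1))\Lambda(N)$, and has the following property. For every sequence of estimates in $S$, every $x_0$, and all sequences $w,r$, the closed loop (1), (3) satisfies
$$\|\phi_T\|\le a^{E(N)}\max_{0\le t\le T}\lambda^{T-t}\big(\|w_t\|+|r_t|+\epsilon_t\big)\qquad\text{for all }T\ge0.$$

The theorem needs no excitation and places no limit on how quickly the estimates move.

Its proof tracks the times at which the mismatch $\Theta_*\phi_t$ first crosses the levels $R,R^2,R^3,\dots$, where $R$ is of order $a$. Filtering the trajectory by the estimation error responsible for one crossing produces a signal with a sharp onset. Every later estimate must fit this signal. We show that, as a result, the wait for level $j$ is at least of order $j$ times the wait for level $j-1$. On the other hand, at high levels a wait longer than $CN$ steps leaves the estimate too accurate to cause another crossing. Hence $L$ levels can be crossed only if $L!\le C^LN$.

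### 4.1 Constrained least squares

For $\lambda\in(\rho,1)$, choose
$$\hat\Theta_t\in\operatorname*{arg\,min}_{\Theta\in S}\sum_{s<t}\lambda^{2(t-s)}(y_{s+1}-\Theta\phi_s)^2,\tag{4}$$
breaking ties lexicographically. The objective can be updated recursively. Minimizing it takes two convex programs, one for each sign of $b$. No noise bound is needed.

**Corollary 1.** For all $x_0,w,r$ and $T$, the controller (3)–(4) satisfies
$$\|\phi_T\|\le3a^{E(N)}\sum_{t=0}^T\lambda^{T-t}\big(\|w_t\|+|r_t|\big).$$

### 4.2 The inner loop of MRAC-LQR

With its reference model held fixed, MRAC-LQR applies (3) with the adaptive law
$$\hat\Theta_{t+1}=\mathrm{proj}_{Z_{t+1}}\Big[\hat\Theta_t+\frac{(y_{t+1}-\hat\Theta_t\phi_t)\phi_t^\top}{\max\{\mu_0,\|\phi_t\|^2\}}\Big],\tag{5}$$
where $\mu_0>0$ and $Z_t=S_\Theta\cap\mathcal C_t$. If this intersection is empty, we take $Z_t=S_\Theta$.

**Corollary 2.** Let the noise be as in Proposition 2, and fix $p>0$. Suppose that $n$, $\sigma_w$, $\lambda_0$, $1/\lambda_0$, $\|x_0\|$, $\sup_t|r_t|$, $\ln T$ and $\ln(1/\delta)$ are all at most $a^p$. Then with probability at least $1-2\delta$, the controller (3), (5) satisfies
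$$\max_{t\le T}\|\phi_t\|\le a^{E(N)+C},$$
where $E$ is the function of Theorem 2 for $\lambda=1$.

**Remark 2.** Corollary 2 covers MRAC-LQR until its first reference model update. We make no claim about later epochs.

## 5 The optimal transient

We can now state the main result, which is proven in Appendix C.1.

**Theorem 3.** For single-input plants under Assumptions 1 and 2, the following hold as $N\to\infty$.

(i) The optimal gain is
$$G_*(a,n)=a^{(1+o(1))\Lambda(N)}.$$

(ii) Fix $p>0$. Let $x_0=0$, let the noise be i.i.d. $\mathcal N(0,I_n)$, and suppose that $n\le a^p$ and $N\le T\le a^p$. Then
$$\sup_{(A_m,B_m)}\ \inf_{\text{controllers}}\ \sup_{\Theta_*}\ \mathbb E\,\mathrm{Regret}(T)=a^{(2+o(1))\Lambda(N)}.$$

For $n\le\ln a$, the exponent in (i) grows like $\ln n/\ln\ln n$. Beyond $n=\ln a$, further states leave it unchanged to first order.

Taking $n=T=\lceil\ln a\rceil$ in (ii) shows that no algorithm for this class has an expected regret bound of the form $\mathrm{poly}(a,n,T)$ valid at all horizons. In particular, the constants hidden in an $\tilde O(\sqrt T)$ bound cannot all be polynomial in $a$ and $n$.

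## 6 An example: the gradient law alone

The stability analysis of Fisher and Annaswamy allows any compact convex sets with $\Theta_*\in Z_t\subseteq S_\Theta$, including $Z_t=S_\Theta$. The next result, proven in Appendix C.2, shows that any analysis of this generality must have exponentially large constants.

**Proposition 3.** Consider (1)–(2) with $n=2$, $a\ge10^5$, $\Theta_*=[0,a/2,1]$ and $x_0=[1,1]^\top$. Apply (3) and (5) with $r_t=0$, $\mu_0=1$, $\hat\Theta_0=[0,0,1]$ and
$$Z_t=S_\Theta=\{\|\theta\|\le a\}\times[1/2,2].$$
If $\|w_t\|\le\sqrt a$ for $1\le t\le a^2/400$, then
$$\|x_t\|\ge(a/12)^t\qquad\text{for }1\le t\le a^2/400.$$
For standard Gaussian noise, the hypothesis holds with probability at least $1-a^2e^{-a/2}$.

Here a large input inflates the normalization in (5), so $\hat\theta_t$ moves by only $O(1/a)$ per step. On the same plant and horizon, Corollary 2 gives a peak of at most $a^C$ with high probability once the confidence sets are restored.

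## 7 Related work

#### The cost of starting without a stabilizing gain

Chen and Hazan (2021) prove a $2^{\Omega(n)}$ lower bound using a fully actuated Gaussian plant, together with an exponential upper bound for controllable plants. Chen et al. (2021) obtain an $\ell_2$-gain of $(an)^{O(n)}$ for well-conditioned, fully actuated plants, and analyze least squares in dimension one. Ho (2026) solves the first-order peak problem exactly and leaves higher dimensions open.

Zhang et al. (2024) stabilize plants with $k$ unstable modes before the state exceeds $2^{O(k\log n)}$. In our class $k$ can equal $n$. Tsiamis et al. (2022) show that underactuated plants without a matching condition can require exponentially many samples. We know of no earlier superpolynomial lower bound for the class in Section 1.1, and of no earlier upper bound for it whose exponent of $a$ is sublinear in $n$.

#### Convolution bounds and consistent models

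Bounds of the form in Corollary 1 were proven for projection estimators by Miller (2017) and Shahab and Miller (2021), without determining the optimal constant. Ho et al. (2021) and Yu et al. (2023) stabilize with models that are consistent with the data and whose total movement is bounded. Theorem 2 uses consistency alone.

#### Sources of the techniques

Using a Gaussian prior and conditional variances to limit every feedback law goes back at least to Guo (1997) and Xie and Guo (1999). Approximating a triangular Toeplitz matrix by a circulant with a small wrap-around factor is a device of Bini (1984). Our comparison of two error filters is a quantitative version of the argument of Massey (1969) on shift registers that generate the same sequence.

## 8 Future work

#### Several inputs

Theorem 2 relies on the commutativity of scalar filters. By the lower bound of Chen and Hazan, it cannot extend unchanged to arbitrarily many inputs. We do not determine the exponent for two or more inputs.

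#### Reference model updates

The outer loop of MRAC-LQR produces reference models whose decay constants can depend on $a$. It remains to determine which update schedules preserve Corollary 2.

#### Moderate uncertainty

The $o(1)$ terms in our bounds decay slowly. Sharp estimates for moderate $a$ and $n$ would require a finer analysis.

## 9 Conclusions

For single-input plants with matched uncertainties and fixed $\gamma,\rho,\kappa$, the optimal noise-to-state gain is $a^{(1+o(1))\ln N/\ln\ln N}$, where $N=\min\{n,\ln a\}$. Neither exploration nor randomization improves this exponent. Certainty equivalence attains it when the bounded estimates keep fitting the past data, whereas a normalized gradient law alone can have an exponentially large transient.

## Appendix A

This appendix proves Theorem 1. Assume that $N$ is large, and set $d=\lfloor N/\ln N\rfloor$ and $\varsigma=a/d$. Note that $d/\ln a\le1/\ln N$.

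### A.1 A Gaussian prior

Draw the first $d$ entries of $\theta_*$ independently from $\mathcal N(0,\varsigma^2)$, and set the others to zero. Let $\bar\theta$ and $\bar x_t$ denote the first $d$ entries of $\theta_*$ and $x_t$. For the delay line, $y_t=x_t^{(1)}$ and
$$y_{t+1}=u_t-\bar\theta\bar x_t+w^{(1)}_{t+1}.$$

Let $\mathcal F_t$ be generated by the seed and $x_0,\dots,x_t$. The input $u_t$ is $\mathcal F_t$-measurable. The transitions of the other coordinates do not involve $\bar\theta$, and their noise is independent of $w^{(1)}$. By Bayes' rule, the posterior of $\bar\theta$ given $\mathcal F_t$ is therefore Gaussian with precision
$$\Omega_t=\varsigma^{-2}I_d+\sum_{s<t}\bar x_s\bar x_s^\top.$$
Consequently, $y_{t+1}$ is conditionally Gaussian with variance
$$\sigma_t^2=1+\bar x_t^\top\Omega_t^{-1}\bar x_t=\frac{\det\Omega_{t+1}}{\det\Omega_t}.\tag{6}$$

Let $\mathcal E$ be the event on which

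(a) $\|\theta_*\|<a$;

(b) $|y_{t+1}|\ge\sigma_t/d^2$ for $0\le t<d$;

(c) $|w_t^{(k)}|\le d$ for $1\le t,k\le d$.

Each condition fails with probability at most $1/d$. For (a), apply Markov's inequality with $\mathbb E\|\theta_*\|^2=a^2/d$. For (b), the conditional density of $y_{t+1}$ is at most $1/(\sqrt{2\pi}\sigma_t)$, so each of the $d$ inequalities fails with probability at most $d^{-2}$. For (c), a union bound gives $2d^2e^{-d^2/2}\le1/d$.

Averaging over the prior, some fixed $\theta_*$ with $\|\theta_*\|<a$ satisfies $\mathbb P(\mathcal E\mid\theta_*)\ge1-3/d$. The rest of the proof is deterministic and takes place on $\mathcal E$.

Define $Y_t=\max_{1\le s\le t}|y_s|$ and $H_t=\ln Y_t/\ln a$. Since $\sigma_0=1$ and $\sigma_1\ge\varsigma|y_1|$, condition (b) gives $|y_2|\ge a/d^5$. Thus $H_2\ge3/4$ for large $N$.

### A.2 One stage of growth

**Lemma 1.** On $\mathcal E$, for $2\le\tau\le T<d$,
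$$H_{T+1}\ge H_\tau+1-\frac1{H_{T+1}+1}-\frac\tau TH_{T+1}-\frac C{\ln N}.$$

*Proof.* Write $Y=Y_{T+1}>1$. Let $X$ be the $T\times T$ matrix with entries $X_{tk}=x_t^{(k)}$, $1\le t,k\le T$, and let $s_1,\dots,s_T$ be its singular values.

*Upper bound on the singular values.* By (6) and $x_0=0$,
$$\prod_{t=1}^T\sigma_t^2=\det\Big(I_d+\varsigma^2\sum_{t=1}^T\bar x_t\bar x_t^\top\Big)\ge\det(I_T+\varsigma^2XX^\top).$$
The inequality holds because deleting columns of a matrix $\bar X$ can only decrease $\det(I+\varsigma^2\bar X\bar X^\top)$. With (b), this gives
$$\frac1T\sum_i\ln^+(\varsigma s_i)\le\ln(d^2Y).\tag{7}$$

*Lower bound on the singular values.* Setting $y_t=0$ and $w_t=0$ for $t\le0$, we have
$$x_t^{(k)}=\rho^{k-1}y_{t-k+1}+\sum_{i=0}^{k-2}\rho^iw_{t-i}^{(k-i)}.$$
Hence $X=\mathcal TD+\Delta$, where $\mathcal T_{tk}=y_{t-k+1}$ is lower triangular and $D=\mathrm{diag}(1,\rho,\dots,\rho^{T-1})$. By (c), $\|\Delta\|_{\rm op}\le d^3$.

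Let $P(z)=\sum_{i<T}y_{i+1}z^i$. For complex $\zeta$ with $|\zeta|=1/Y$, let $\mathcal T_\zeta$ be the matrix of multiplication by $P$ modulo $z^T-\zeta$, in the basis $1,z,\dots,z^{T-1}$. It agrees with $\mathcal T$ on and below the diagonal. Above the diagonal its entries are $\zeta y_{T+t-k+1}$, which have modulus at most one. Evaluation at the roots of $z^T=\zeta$ diagonalizes it. Therefore
$$\|\mathcal T_\zeta D-X\|_{\rm op}\le d+d^3\le\nu:=2d^3,\qquad\det\mathcal T_\zeta=\prod_{z^T=\zeta}P(z).$$

Weyl's inequality for singular values gives $|\det\mathcal T_\zeta|\det D\le\prod_i(s_i+\nu)$. Take logarithms and average over $\arg\zeta$. With $\alpha=Y^{-1/T}$, we obtain
$$\ln M_\alpha(P)+d\ln\rho\le\frac1T\sum_i\ln(s_i+\nu).$$
Proposition 1(iii) gives $Y_\tau\alpha^\tau\le2^dM_\alpha(P)$, and so
$$\ln Y_\tau-\frac\tau T\ln Y-d\ln\frac2\rho\le\frac1T\sum_i\ln(s_i+\nu).\tag{8}$$

*Combining the bounds.* We have $s_i\le dY+d^3\le\nu Y$. For $0\le s\le\nu Y$,
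$$\ln(s+\nu)\le\ln(2\nu)+\frac{\ln Y}{\ln Y+\ln a}\ln^+(\varsigma s).\tag{9}$$
This is immediate for $s\le\nu$. Otherwise write $s=\nu e^x$ with $0<x\le\ln Y$. The left side is at most $\ln(2\nu)+x$. Moreover $\ln(\varsigma s)\ge x+\ln a$, since $\varsigma\nu\ge a$. Now (9) follows because $x/(x+\ln a)$ is increasing in $x$.

Substitute (9) and (7) into (8) and divide by $\ln a$. With $H=H_{T+1}$,
$$H_\tau-\frac\tau TH\le\frac{H^2}{H+1}+\frac{d\ln(2/\rho)+\ln(4d^5)}{\ln a}.$$
The last term is at most $C/\ln N$, and $H^2/(H+1)=H-1+1/(H+1)$. ∎

### A.3 Completing the proof

Let $\ell=\lceil\ln N\rceil$, $T_0=2$ and $T_{j+1}=\ell T_j+1$, so that $T_j\le2(\ell+1)^j$. Then $T_L\le d$ for
$$L=\Big\lfloor\frac{\ln(d/2)}{\ln(\ell+1)}\Big\rfloor=(1-o(1))\Lambda(N).$$

The sequence $h_j=H_{T_j}$ is nondecreasing. If $h_L\ge\Lambda(N)$, we are done. Otherwise, Lemma 1 with $\tau=T_j$ and $T=\ell T_j$ gives, for $0\le j<L$,
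$$h_{j+1}\ge h_j+1-\frac1{h_{j+1}+1}-\varepsilon,\qquad\varepsilon=\frac1{\ln\ln N}+\frac C{\ln N}.$$
Since $h_0\ge3/4$, every increment is at least $1/3$ for large $N$. Hence $1/(h_{j+1}+1)\le3/(j+1)$. Summing the increments yields
$$h_L\ge(1-\varepsilon)L-3(1+\ln L)=(1-o(1))\Lambda(N).\qquad∎$$

## Appendix B

This appendix proves the results of Section 4. We begin with a statement about scalar sequences.

### B.1 Bounding the number of level crossings

**Lemma 2.** Let $q\in(0,1)$, $R\ge4$ and $n\ge1$, and let $v_0,\dots,v_T$ be real numbers. Suppose that for each $t\le T$ there is a real sequence $g^t=(g^t_k)_{k\ge0}$ such that

(i) $\sum_{k\ge K}|g_k^t|\le\frac R2q^K$ for all $K\ge0$, and $|1-g_0^t|\ge2/R$;

(ii) $\|g^t\|_1\le\big(\frac{1+q}{1-q}\big)^n\sum_{k\le n}|g^t_k|$;

(iii) $|(g^t*v)_s|\le1$ for all $s<t$;

(iv) $\big|v_t+\sum_{k\ge1}g^t_kv_{t-k}\big|\le1$.

If $\max_t|v_t|\ge R^L$ for an integer $L\ge1$, then $L!\le C_q^L\min\{n,\ln R\}$, where $C_q$ depends only on $q$.

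*Proof.* For $1\le j\le L$, let $\tau_j$ be the first time at which $|v_t|\ge R^j$. If $j\ge2$ and $t\le\tau_{j-1}$, then (i) and (iv) give $|v_t|\le1+R^j/2<R^j$. Thus $d_j:=\tau_j-\tau_{j-1}\ge1$.

Fix $j$ with $3\le j\le L$, and write
$$t=\tau_j,\quad s=\tau_{j-2},\quad g=g^t,\quad h=g^s,\quad D=t-s=d_j+d_{j-1}.$$

*Step 1: a crossing requires large early coefficients.* We have $|v_{t-k}|<R^j$ for $k\ge1$, and $|v_{t-k}|<R^{j-1}$ for $k>d_j$. By (iv),
$$R^j\le1+R^j\sum_{k\le d_j}|g_k|+\tfrac12R^j.$$
Therefore
$$\sum_{k\le d_j}|g_k|\ge\frac14.\tag{10}$$

*Step 2: an earlier crossing makes early coefficients small.* We claim that for all integers $0\le\ell<K\le D$,
$$\sum_{k\le\ell}|g_k|\le4^KR^{\,4-j+(j+1)\ell/K}.\tag{11}$$

Let $f=h*v$. By (iii), $|f_i|\le1$ for $i<s$. By (i), $|f_i|\le R^{j+1}$ for $i<t$. By (i) and (iv) at time $s$,
$$|f_s|\ge|1-h_0|\,|v_s|-1\ge2R^{j-3}-1\ge R^{j-3}.$$
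Convolution is commutative, so $g*f=h*(g*v)$. Hence (iii) at time $t$ gives $|(g*f)_i|\le R/2$ for $i<t$.

Define
$$P(z)=\sum_{k<K}g_kz^k,\qquad F(z)=\sum_{i<K}f_{s+i}z^i.$$
For $i<K$, the coefficient of $z^i$ in $PF$ is
$$(g*f)_{s+i}-\sum_{k>i}g_kf_{s+i-k}.$$
Both terms have modulus at most $R/2$. The remaining $K-1$ coefficients of $PF$ have modulus at most $R^{j+2}$. On the circle of radius $\alpha=R^{-(j+1)/K}$, we thus have
$$|PF|\le KR+KR^{j+2}\alpha^K=2KR.$$
Proposition 1(i)–(ii) gives $M_\alpha(P)\le2KR/|f_s|\le2KR^{4-j}$. Proposition 1(iii) then gives
$$\sum_{k\le\ell}|g_k|\le\alpha^{-\ell}K2^KR^{4-j},$$
which implies (11).

*Step 3: waits at high levels are short.* Let
$$\ell_*=\min\Big\{n,\Big\lceil\frac{\ln(4R)}{\ln(1/q)}\Big\rceil\Big\}.$$
Using (ii) if $\ell_*=n$, and (i) otherwise, we obtain
$$\|g\|_1\le\frac18+\Big(\frac{1+q}{1-q}\Big)^{\ell_*}\sum_{k\le\ell_*}|g_k|.\tag{12}$$
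Since $\ell_*/\ln R$ is bounded in terms of $q$, there is a $c_1>0$ depending only on $q$ such that
$$8\Big(16\,\frac{1+q}{1-q}\Big)^{\ell_*}\le R^{c_1}.$$
Suppose that $D\ge2\ell_*$. Apply (11) with $\ell=\ell_*$ and $K=2\ell_*$. Together with (10) and (12), this gives $1\le R^{c_1+(9-j)/2}$, so $j\le2c_1+9$. With $c_2=\lceil2c_1+10\rceil$, we conclude that
$$D<2\ell_*\qquad\text{whenever }j\ge c_2.\tag{13}$$

*Step 4: waits grow factorially.* Let $j\ge c_2$, and apply (11) with $\ell=d_j$ and $K=D$. By (10) and (13),
$$1\le4\cdot16^{\ell_*}R^{\,5-(j+1)d_{j-1}/D}\le R^{\,c_1+5-(j+1)d_{j-1}/D}.$$
Thus $D\ge(2j/c_2)d_{j-1}$, and so
$$d_j\ge\Big(\frac{2j}{c_2}-1\Big)d_{j-1}\ge\frac j{c_2}\,d_{j-1}.$$
If $L\ge c_2$, this and (13) give
$$2\ell_*>d_L\ge\prod_{j=c_2+1}^L\frac j{c_2}\ge\frac{L!}{c_2^L}.$$
If $L<c_2$, then $L!\le c_2^L$. The claim follows in both cases. ∎

### B.2 Proof of Theorem 2

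Fix $T$ and any $W>\max_{t\le T}\lambda^{-t}(\|w_t\|+|r_t|+\epsilon_t)$. Set
$$q=\frac\rho\lambda,\qquad R=C_0a,\qquad C_0=\frac{4\kappa^2\gamma}{\rho(1-q)}.$$
With $\bar y_t=\Theta_*\phi_t$, the solution of (1) is
$$x_t=\xi_t+\sum_{k\ge1}A_m^{k-1}B_m\bar y_{t-k},\qquad\xi_t=\sum_{i=0}^tA_m^{t-i}w_i.\tag{14}$$
Assumption 1 gives $\lambda^{-t}\|\xi_t\|\le\gamma W/(1-q)$ for $t\le T$.

Define $c_t=b_*/\hat b_t$ and $p_t=\theta_*-c_t\hat\theta_t$. Then $\kappa^{-2}\le|c_t|\le\kappa^2$ and $\|p_t\|\le2\kappa^2a$. For every $s$ we have $c_t\hat\Theta_t\phi_s=\bar y_s+p_tx_s$, and (3) says that $\hat\Theta_t\phi_t=r_t$. Hence
$$(1-c_t)\bar y_s+p_tx_s=c_t(\hat\Theta_t-\Theta_*)\phi_s,\qquad\bar y_t+p_tx_t=c_tr_t.\tag{15}$$

We apply Lemma 2 to
$$v_t=\frac{\lambda^{-t}\bar y_t}{RW},\qquad g_0^t=1-c_t,\qquad g_k^t=\lambda^{-k}p_tA_m^{k-1}B_m\quad(k\ge1).$$

*Condition (i).* We have $|g^t_k|\le(2\kappa^2\gamma a/\rho)q^k$ for all $k\ge0$, and $|1-g^t_0|\ge\kappa^{-2}\ge2/R$.

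*Condition (ii).* By the adjugate formula, $\sum_kg^t_kz^k=\pi(z)/\chi(z)$, where $\deg\pi\le n$ and
$$\chi(z)=\det(I-zA_m/\lambda)=\prod_{i=1}^n(1-\mu_iz),\qquad|\mu_i|\le q.$$
The coefficients of $\chi$ and $1/\chi$ have $\ell_1$ norms at most $(1+q)^n$ and $(1-q)^{-n}$, respectively. Since $\deg\pi\le n$, the coefficients of $\pi=\chi*g^t$ involve only $g^t_0,\dots,g^t_n$. Thus $\|\pi\|_1\le(1+q)^n\sum_{k\le n}|g_k^t|$, and $\|g^t\|_1\le(1-q)^{-n}\|\pi\|_1$.

*Conditions (iii) and (iv).* By (14) and (15),
$$(g^t*v)_s=\frac{c_t(\hat\Theta_t-\Theta_*)\phi_s-p_t\xi_s}{\lambda^sRW},\qquad v_t+\sum_{k\ge1}g_k^tv_{t-k}=\frac{c_tr_t-p_t\xi_t}{\lambda^tRW}.$$
For $s<t$ we have $\lambda^{-s}|(\hat\Theta_t-\Theta_*)\phi_s|\le\lambda^{-t}\epsilon_t\le W$. Both expressions therefore have modulus at most
$$\frac1R\Big(\kappa^2+\frac{2\kappa^2\gamma a}{1-q}\Big)\le1.$$

*Conclusion.* Let $C_1=C_q(1+\ln C_0)$, and let $L(N)$ be the largest integer $L$ with $L!\le C_1^LN$. Since $\min\{n,\ln R\}\le(1+\ln C_0)N$, Lemma 2 gives $|v_t|<R^{L(N)+1}$ for all $t\le T$.

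It follows that $\lambda^{-t}|\bar y_t|\le R^{L(N)+2}W$, and (14) gives $\lambda^{-T}\|x_T\|\le R^{L(N)+3}W$. Using $u_T=(\bar y_T+\theta_*x_T)/b_*$, we obtain
$$\|\phi_T\|\le R^{L(N)+4}\lambda^TW.$$
Let $W$ decrease to its lower limit. Since $\ln a\ge N$, the asserted bound holds with
$$E(N)=(L(N)+4)\Big(1+\frac{\ln C_0}N\Big).$$
This function is bounded on bounded subsets of $[1,\infty)$. Stirling's formula gives $L(N)=(1+o(1))\Lambda(N)$. ∎

### B.3 Proof of Corollary 1

The parameter $\Theta_*$ is feasible in (4), so the weighted residual norm of $\hat\Theta_t$ is at most that of $\Theta_*$. By the triangle inequality,
$$\epsilon_t\le2\Big(\sum_{s<t}\lambda^{2(t-s)}\|w_{s+1}\|^2\Big)^{1/2}\le2\sum_{i=1}^t\lambda^{t-i}\|w_i\|.$$
Substituting this into Theorem 2 proves the claim. ∎

### B.4 Proof of Corollary 2

By Proposition 2 and a union bound over times and coordinates, the following hold together with probability at least $1-2\delta$:
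$$\Theta_*\in\mathcal C_t\ \text{ for all }t,\qquad\max_{1\le t\le T}\|w_t\|\le\sigma_w\sqrt{2n\ln(2nT/\delta)}.$$
On this event, $\hat\Theta_t$ and $\Theta_*$ both lie in $\mathcal C_t$ for $t\ge1$. Taking $\lambda=1$, we get $\epsilon_t\le2\sqrt{\beta_t}$.

Let $\Phi=\max_{t\le T}\|\phi_t\|$. For $t\le T$,
$$\ln\det(V_t/\lambda_0)\le(n+1)\big(\ln(1+T/\lambda_0)+\ln(1+\Phi^2)\big).$$
Theorem 2 and the bounds on the problem data now give
$$\Phi\le G\big(1+\sqrt{\ln(1+\Phi^2)}\big),\qquad G=a^{E(N)+C}.$$
Since $\ln(1+\Phi^2)\le\ln(1+4G^2)+\Phi^2/(4G^2)$, it follows that
$$\Phi\le2G\big(1+\sqrt{\ln(1+4G^2)}\big).$$
Finally, $E(N)\le CN\le C\ln a$, so the right side is at most $Ga^C$. ∎

## Appendix C

### C.1 Proof of Theorem 3

*Upper bounds.* Use Corollary 1 with $r=0$ and $\lambda=(1+\rho)/2$. The triangle inequality in the sub-Gaussian norm gives $G_*\le3a^{E(N)}/(1-\lambda)$. In the setting of (ii), the triangle inequality in $L^2$ gives $\mathbb E\|\phi_t\|^2\le Cna^{2E(N)}$. Since $J_*\ge0$ and $nT\le a^{2p}$, the expected regret is at most $a^{(2+o(1))\Lambda(N)}$.

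*Lower bounds.* Use the delay line. For either noise covariance and every controller, Theorem 1 provides a parameter with
$$\sum_{t\le N/\ln N}\mathbb E\|x_t\|^2\ge a^{(2-o(1))\Lambda(N)}.\tag{16}$$

For (i), take $\Sigma_w=\mathbf e_1\mathbf e_1^\top$, so that the denominator in $G_*$ is a universal constant. Every random variable satisfies $\mathbb EX^2\le\|X\|_{\psi_2}^2$, and the sum in (16) has at most $\ln a$ terms for large $N$. Hence $G_*\ge a^{(1-o(1))\Lambda(N)}$.

For (ii), take $\Sigma_w=I_n$. The feedback $u_t=\theta_*x_t$ gives $x_{t+1}=A_mx_t+w_{t+1}$, so $J_*\le(1+a^2)n/(1-\rho^2)$. Thus $TJ_*\le a^C$, which is negligible compared with (16). For large $N$, all times in (16) are less than $T$. ∎

### C.2 Proof of Proposition 3

Here $y_t=x_t^{(1)}$ for $t\ge1$, and $\hat\Theta_t\phi_t=0$. The projection in (5) acts separately on $\hat\theta$ and $\hat b$.

Since $u_0=0$, we have $|y_1+a/2|\le\sqrt a\le0.01a$ and $|x_1^{(2)}|\le1+\sqrt a\le|y_1|/100$. The first update gives $\hat\theta_1=-\frac{y_1}2[1,1]$. This lies inside the ball, and both of its entries are within $0.005a$ of $a/4$.

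We show by induction that, for $1\le t\le a^2/400$,
$$|y_t|\ge(a/12)^t,\qquad|x_t^{(2)}|\le\frac{|y_t|}{100},\qquad\|\hat\theta_t-\hat\theta_1\|\le\frac{12(t-1)}a.$$
The case $t=1$ was just checked. Assume these bounds at time $t$, with $t+1\le a^2/400$. Both entries of $\hat\theta_t$ then lie in $[0.215a,0.285a]$. Since $\hat b_t\le2$,
$$|u_t|\ge\tfrac12(0.215-0.00285)\,a|y_t|\ge0.1a|y_t|.$$
The plant equation gives
$$|y_{t+1}-u_t|\le\frac a2|x_t^{(2)}|+\sqrt a\le0.01a|y_t|\le0.1|u_t|.$$
Hence $|y_{t+1}|\ge0.09a|y_t|\ge(a/12)|y_t|$, and
$$|x_{t+1}^{(2)}|\le|y_t|+\sqrt a\le2|y_t|\le|y_{t+1}|/100.$$
Projection is nonexpansive and $\|\phi_t\|\ge|u_t|$, so
$$\|\hat\theta_{t+1}-\hat\theta_t\|\le\frac{|y_{t+1}|\,\|x_t\|}{u_t^2}\le\frac{1.1\cdot1.01\,|y_t|}{|u_t|}\le\frac{12}a.$$
This completes the induction.

For standard Gaussian noise in $\mathbb R^2$, $\mathbb P(\|w_t\|>\sqrt a)=e^{-a/2}$. A union bound gives the final statement. ∎

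## References

Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.

D. Bini. Parallel solution of certain Toeplitz linear systems. *SIAM Journal on Computing*, 13(2), 1984.

X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

X. Chen, U. Ghai, E. Hazan, and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732, 2021.

P. A. Fisher and A. M. Annaswamy. Adapt and stabilize, then learn and optimize: A new approach to adaptive LQR. arXiv:2512.04565, 2025.

L. Guo. On critical stability of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control*, 42(11), 1997.

D. Ho. Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651, 2026.

D. Ho, H. Le, J. Doyle, and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.

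K. Mahler. An application of Jensen's formula to polynomials. *Mathematika*, 7, 1960.

J. L. Massey. Shift-register synthesis and BCH decoding. *IEEE Transactions on Information Theory*, 15(1), 1969.

D. E. Miller. Classical discrete-time adaptive control revisited: Exponential stabilization. *IEEE CCTA*, 2017.

M. T. Shahab and D. E. Miller. Model reference adaptive control with linear-like closed-loop behavior. arXiv:2109.10611, 2021.

A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. *COLT*, 2022.

L.-L. Xie and L. Guo. Fundamental limitations of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control*, 44(9), 1999.

J. Yu, D. Ho, and A. Wierman. Online adversarial stabilization of unknown networked systems. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 7(1), 2023.

Z. Zhang, Y. Nakahira, and G. Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234, 2024.
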